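\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal L}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calE}{\mathcal E}
\newcommand{\im}{\mathrm i}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Var}{Var}
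\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}

\title{Limits of Geometrically Constrained Learning:\\
Hardness of Proper Learning in the Hamming and $\ell_1$ Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lange, Marcussen, and Vasilyan recently showed that Euclidean Lipschitz
functions in Gaussian space can be learned properly in time
$(d+1)^{\poly(1/\eps)}$. They suggested that their approach may extend to
other metrics and constraints. We show, under an average-case assumption, that
their theorem fails for the Hamming metric on the uniform hypercube, for the
$\ell_1$ metric in Gaussian space, and for monotone Lipschitz functions in
both spaces. In each setting, and for every $\delta>0$, we construct a target
that polynomial regression learns to error $\eps=1/\polylog(d)$ in
quasi-polynomial time, while every $\eps$-approximation obeying the constraint
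needs circuits of size
\[
  \exp\bigl(d^{1/2-\delta}\bigr).
\]
The bound holds for all representations of the hypothesis, and it survives a
polylogarithmic loss in the Lipschitz constant. For the Hamming metric the
exponent $1/2$ is optimal.

The assumption is subexponential hardness of the planted shrinking set problem
of Applebaum, Barak, and Wigderson, taken with polylogarithmic degree. We prove
the corresponding low-degree lower bound. Our reduction turns a shrinking set
into two nearby inputs, each of which looks random, on which any efficient and
accurate hypothesis must take very different values.
\end{abstract}

\section{Introduction}

A function of $d$ variables has bounded differences if no single variable can
change it by much. This is the Lipschitz condition for the Hamming metric on
$\{-1,1\}^d$, or for the $\ell_1$ metric on $\R^d$. It is the form of the
condition used to calibrate noise in differential privacy~\cite{JR13,LLRV25}.
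We study the cost of learning such functions under the uniform distribution on
the hypercube and the standard Gaussian distribution on $\R^d$. In both spaces
we put
\[
  \rho(z,z')=\frac1{\sqrt d}\sum_{i=1}^d|z_i-z_i'|,
  \qquad
  \calL=\{f:|f(z)-f(z')|\le\rho(z,z')\text{ for all }z,z'\}.
\]
The metric $\rho$ is at most the Euclidean distance. Hence every $f\in\calL$
has variance at most $1$ and is $\eps$-close to a polynomial of degree
$O(1/\eps^2)$, and polynomial regression learns $\calL$ in time
$(d+1)^{O(1/\eps^2)}$~\cite{LMN93,OD14}.

\paragraph{Euclidean vs.\ coordinatewise constraints.}
The regression polynomial need not lie in $\calL$. A \emph{proper} learner has
to return a function that does. For the Euclidean metric in Gaussian space,
Lange, Marcussen, and Vasilyan~\cite{LMV26} proved that properness is cheap:
every $1$-Lipschitz function has a $1$-Lipschitz approximation of size
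$(d+1)^{\poly(1/\eps)}$, and one can be learned in that time. They attribute
this to the stability of the class under noise, together with its description
by a convex constraint on the gradient. They propose applying the same toolkit
to other target classes and other metric spaces.

The class $\calL$ has both features, and so does its subclass of monotone
functions. For $\calL$ the gradient is confined to a cube in place of a ball.
We ask:
\begin{quote}
\emph{Does every function with bounded differences have a small approximation
with bounded differences? If the function is monotone, can the approximation
be monotone?}
\end{quote}

\subsection{Our results}

We answer both questions negatively, assuming that the following testing
problem is hard. Fix integers $a\ge2$ and $b\ge1$. For a growing integer $t$,
set
\begin{equation}\label{eq:parameters}
  \ell=\lceil\log_2t\rceil,\qquad D=\ell^a,\qquad M=D^4t^2,\qquad n=D^bM.
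\end{equation}
A table $G\in[M]^{n\times D}$ describes a bipartite graph in which each of $n$
rows has $D$ neighbors among $M$ vertices. Under the null distribution $\calQ$
the entries are independent and uniform. Under the planted distribution
$\calP$ we choose uniformly a set $S$ of $3t$ rows and a set $T$ of $t$
vertices, and redraw all entries in the rows of $S$ independently and
uniformly from $T$.

\begin{assumption}[Planted shrinking sets]\label{ass:due}
For every $a\ge2$ and $\delta\in(0,1)$ there is a $b$ such that, for all large
$t$, no Boolean circuit of size $\exp(t^{1-\delta})$ distinguishes $\calP$
from $\calQ$ with advantage $1/3$.
\end{assumption}

The testing problem is the decisional unbalanced expansion problem of
Applebaum, Barak, and Wigderson~\cite{ABW10}. Their application uses constant
degree, whereas we need $D\gg\log t$ and a planted set of size nearly
$\sqrt M$. We do not derive Assumption~\ref{ass:due} from theirs. As evidence
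for it, Theorem~\ref{thm:low-degree} shows that polynomials of degree
$t^{1-\delta}$ fail to distinguish $\calP$ from $\calQ$ once $b\ge3+6/\delta$.

The next two theorems hold both on the hypercube and in Gaussian space. Error
is absolute loss, and \emph{size} is the size of a general Boolean circuit
that evaluates the function (Definition~\ref{def:size}).

\begin{theorem}[No small Lipschitz approximation]\label{thm:lipschitz}
Suppose Assumption~\ref{ass:due} holds. For every integer $c\ge0$ and
$\delta\in(0,1/2)$ there is a $C$ such that, for all large $d$, some
$f\in\calL$ has the following property. Every $h$ that is
$(\log d)^c$-Lipschitz for $\rho$ and satisfies $\norm{h-f}_1\le(\log d)^{-C}$
has size at least $\exp(d^{1/2-\delta})$.
\end{theorem}

At this accuracy, improper learning takes quasi-polynomial time. The theorem
restricts the output alone, so membership queries and unlimited training time
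do not help. A proper learner running in time $d^{F(1/\eps)}$, with $F$
nondecreasing, must have $F(1/\eps)\ge\exp(\eps^{-\Omega(1)})$. In the other
direction, Proposition~\ref{prop:upper} gives a proper learner on the
hypercube running in time $\exp(O(\eps^{-3}\sqrt d\log^2d))$. The exponent
$1/2$ is therefore optimal there.

\begin{theorem}[No small monotone approximation]\label{thm:monotone}
Suppose Assumption~\ref{ass:due} holds. For every $\delta\in(0,1/2)$ there is
a $C$ such that, for all large $d$, some monotone $f^+\in\calL$ has the
following property. Every monotone $h$ with $\norm{h-f^+}_1\le(\log d)^{-C}$
has size at least $\exp(d^{1/2-\delta})$.
\end{theorem}

In Gaussian space $f^+$ is a legal target for the learner of~\cite{LMV26}.
That learner thus cannot be made to preserve monotonicity. Thresholding gives
a Boolean version.

\begin{corollary}[Monotone correction of a circuit]\label{cor:boolean}
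Suppose Assumption~\ref{ass:due} holds. For every $\delta\in(0,1/2)$ there is
a $C$ such that, for all large $d$, some Boolean function of size $\poly(d)$
on $\{-1,1\}^d$ is $d^{-4}$-close to monotone, yet every monotone Boolean
function that is $(\log d)^{-C}$-close to it has size at least
$\exp(d^{1/2-\delta})$.
\end{corollary}

This matches the exponent of the $2^{\widetilde O(\sqrt d/\eps)}$-time proper
learner for monotone Boolean functions~\cite{LRV22}.

Some assumption is unavoidable at present. On the hypercube our target can be
computed in polynomial time with an $\mathsf{NP}$ oracle, so an unconditional
lower bound for it would give $\mathsf{NP}\not\subseteq\mathsf{P}/\poly$. The
reduction itself (Proposition~\ref{prop:reduction}) is unconditional and has
polynomial overhead. To exclude proper learning in time
$(d+1)^{\poly(1/\eps)}$, it suffices that the testing problem has no
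quasi-polynomial circuits for a single pair $(a,b)$.

\subsection{Our techniques}

\paragraph{A violation between two random-looking inputs.}
We construct an easily computed function $p$ that is close to a Lipschitz
function on random inputs. A small, accurate hypothesis must then be close to
$p$ on every distribution that small circuits cannot tell from random. We
exhibit two such distributions and couple them so that the inputs are near
each other while the values of $p$ are far apart.

\paragraph{Hiding the violation from the gradient.}
A large derivative at either input would expose it. We arrange that the
derivatives look ordinary at both ends, and that $p$ changes steeply only in
between. A shrinking set supplies the necessary cancellation.

\subsection{Consequences for enforcing geometric robustness}

Noise stability and a convex gradient constraint give low-degree
approximations that satisfy the constraint on average. Our results show that,
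under Assumption~\ref{ass:due}, they do not give small approximations that
satisfy it everywhere. The corrector of~\cite{LMV26} uses a third fact:
Gaussian noise imitates a move of bounded Euclidean length, at a cost in
likelihood that is independent of $d$. A move of bounded $\rho$-length can
alter $\sqrt d$ coordinates, which leaves room for the witness of a hard
problem. We leave open whether $\calL$ can be learned properly in polynomial
time for each \emph{fixed} $\eps$.

\subsection{Related work}

\paragraph{Learning Lipschitz functions.}
Bizeul and Klartag~\cite{BK25} prove entropy and minimax lower bounds for
Euclidean Lipschitz functions under log-concave measures. These apply equally
to improper learners. We know of no earlier superpolynomial separation between
proper and improper learning for a full class of real-valued Lipschitz
functions under a product distribution.

\paragraph{Lower bounds for local correction.}
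The closest earlier results concern local Lipschitz filters~\cite{JR13}.
Awasthi, Jha, Molinaro, and Raskhodnikova~\cite{AJMR14} prove exponential
query lower bounds for Lipschitz and monotonicity filters. Lange, Linder,
Raskhodnikova, and Vasilyan~\cite{LLRV25} prove a bound of $(d/r)^{\Omega(r)}$
on the hypercube for range $[0,r]$. These bounds concern black-box algorithms
that must preserve a Lipschitz function at every point. No such query bound
can hold for learning: after $(d+1)^{O(1/\eps^2)}$ examples, an unbounded
learner can project its polynomial onto $\calL$. Our bound requires only
average accuracy and applies when the target is fully known.

\paragraph{Robust and monotone hypotheses.}
Robust classification can be hard when ordinary classification is
easy~\cite{BLPR19,DNV19}. Those constructions build the hardness into the
input distribution, while ours is uniform or Gaussian. Lower bounds for
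monotone networks~\cite{MR22} restrict the gates. Here only the function
computed has to be monotone.

\paragraph{Planted problems.}
Using a hypothesis as a distinguisher is the standard route to
representation-independent hardness~\cite{KV94}. Balancing local statistics to
conceal a planted solution is known as quiet planting~\cite{AJM05,KZ09}. Our
testing problem is a relative of planted dense subgraph below the log-density
threshold~\cite{BCCFV10}. Dhawan, Mao, and Wein~\cite{DMW23} prove low-degree
lower bounds for dense subhypergraphs of constant arity, at degree $n^{o(1)}$.
Appendix~\ref{app:low-degree} follows their idea of conditioning on the
absence of small dense subgraphs.

\subsection{AI methodology}
The arguments and the text were produced by an AI system. They have not been
refereed or formally verified.

\section{Technical overview}

We describe the hypercube case, measuring distance by the number of flips.
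Place each of $n$ variables in $D$ out of $m\approx2M$ \emph{blocks}. The
value of a block is a random sign times the parity of its variables, and $p$
is the sum of the block values. The signs and the incidence table $H$ are part
of the input, so $p$ is one fixed function.

\paragraph{Step 1. The sum is close to a Lipschitz function.}
Flipping $k$ variables negates at most $kD$ blocks. At a random input their
values mostly cancel, and a union bound shows that every set of $k$ flips
changes $p$ by $o(kD)$. So $p$ usually equals its lower Lipschitz envelope
with a constant $\Lambda\ll D$.

\paragraph{Step 2. A shrinking set gives a violation.}
Take a set of $\Theta(t)$ variables. Suppose that half of their incidences go
to just $t$ blocks, all negative, and the other half go to distinct blocks,
all positive. Each of these variables sees balanced signs, so its derivative
looks ordinary. Flip all of them, and spend $O(t)$ more flips to make the $t$
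shared blocks positive. The distinct blocks lower $p$ by $\Omega(tD)$, and the
shared blocks raise it by only $2t$. The new input has the same description as
the old one with the signs exchanged.

\paragraph{Step 3. Both inputs look random.}
Given a table $G$, we use it for the incidences with negative blocks, and we
use fresh randomness for the incidences with positive blocks. A null table
gives a random input. A planted table gives the first input of Step~2.
Exchanging the signs gives the second. The resulting bias in the number of
positive blocks is invisible because $tD\ll\sqrt m$.

\paragraph{Step 4. All flips go upward.}
To treat monotonicity we need the two inputs to be comparable. We give each
block many four-bit gadgets, so that upward flips can set its value to either
sign while barely changing its distribution. In Gaussian space we replace
parities by products of unit complex numbers.

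\section{Preliminaries}

Throughout, $a$ and $b$ are fixed, $t$ is sufficiently large, and $o(1)$
refers to $t\to\infty$. Two distributions are \emph{close} if their total
variation distance is $o(1)$.

\subsection{Notation}

Let $(\Omega,\nu)$ be either $\{-1,1\}$ with the uniform measure or $\R$ with
the standard Gaussian measure, whose distribution function is $\Phi$. Function
norms $\norm{\cdot}_1,\norm{\cdot}_2$ are taken under $\nu^d$, and
$|\cdot|_1$ is the $\ell_1$ norm of a vector. We say that $h$ has
\emph{descent at most $\lambda$} if
\[
  h(z)-h(z')\le\lambda|z-z'|_1\qquad\text{whenever }z\le z'\text{ coordinatewise}.
\]

Each $z\in\Omega\setminus\{0\}$ has a \emph{phase} $\chi(z)$ and a \emph{flip}
$\bar z$. On the hypercube, $\chi(z)=z$ and $\bar z=-z$. In Gaussian space,
\[
  \chi(z)=\exp(2\pi\im\,\Phi(z)),\qquad
  \bar z=\Phi^{-1}\bigl((\Phi(z)+\tfrac12)\bmod1\bigr),
\]
and we use the same formula for $\chi(0)$. In both cases the flip is an
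involution that preserves $\nu$, reverses the sign, and negates the phase.
Hence the \emph{orbit} $\{z,\bar z\}$ is independent of $\sgn z$, and
$\E|z-\bar z|\le2$. Also, for all $z,z'\in\Omega$,
\begin{equation}\label{eq:phase}
  \chi(z')=\chi(z)\exp(\im\theta)\quad\text{for some real $\theta$ with }
  |\theta|\le3|z-z'|.
\end{equation}

\begin{definition}[Size]\label{def:size}
A Boolean circuit \emph{evaluates $h$ to within $\eta$} if, for every
$z\in\Omega^d\cap[-d,d]^d$, it outputs a number within $\eta$ of $h(z)$. The
coordinates of $z$ are supplied rounded down to a fixed number of binary
digits, which may depend on the circuit. The \emph{size} of $h$ is the least
number of gates, inputs included, in a circuit that evaluates it to within
$1/d$.
\end{definition}

The bounds of~\cite{LMV26} count arithmetic operations. Our reduction uses $h$
only through one evaluation, so it also applies in that model if the
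assumption is made there.

\subsection{Sparse planting in a product distribution}

\begin{fact}\label{fact:sparse}
Let $\mu_1,\ldots,\mu_j$ be distributions with densities at most $C$ with
respect to $\mu$. Choose distinct $i_1,\ldots,i_j\in[N]$ uniformly. Draw
coordinate $i_k$ from $\mu_k$ and the other coordinates from $\mu$,
independently. The result is within total variation distance
$(\exp(Cj^2/N)-1)^{1/2}$ of $\mu^N$.
\end{fact}

\begin{proof}
Let $J,J'$ be independent uniform $j$-subsets of $[N]$. The density of the
result has second moment at most
\[
  \E\,C^{|J\cap J'|}\le\sum_kC^k\,\E\binom{|J\cap J'|}{k}
  \le\sum_kC^k\binom jk\Bigl(\frac jN\Bigr)^k\le\exp(Cj^2/N).
\]
Cauchy--Schwarz finishes the proof.
\end{proof}

\section{From a sum of parities to a nearby Lipschitz function}

In addition to \eqref{eq:parameters}, set
\[
  m=2M(1+4/D),\qquad R=D^3,\qquad \Lambda=\lceil20D^{2/3}\ell^{1/3}\rceil.
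\]
Let $L=1$ on the hypercube and $L=(40\ell nD/t^2)^2$ in Gaussian space. An
input $z\in\Omega^d$ has the following coordinates.
\begin{itemize}
\item A \emph{row variable} $x_i$ for each $i\in[n]$.
\item For each \emph{block} $e\in[m]$, a variable $y_e$ and $R$ quadruples of
further variables. Let $\omega_e$ be the product of the phases of $y_e$ and of
the first and third variables in each quadruple.
\item For each position $(i,j)\in[n]\times[D]$, a list of $5\ell$ groups, each
consisting of $L$ \emph{pointer variables}. The signs of the group sums spell
a binary integer. Its residue modulo $m$, viewed in $[m]$, is the entry
$H_{ij}$ of a table $H(z)$.
\end{itemize}
This uses $d_0(t)=t^2\polylog(t)$ coordinates. We allow any $d$ with
$d_0(t)\le d\le t^3$, leaving the remaining coordinates unused.

Write $w$ for the row and block variables. For a table $H\in[m]^{n\times D}$,
write $i\sim e$ if $e$ occurs in row $i$, and define
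\[
  v_e=\Real\Bigl(\omega_e\prod_{i\sim e}\chi(x_i)\Bigr),\qquad
  p_H(w)=\sum_{e=1}^mv_e,\qquad
  g_H(w)=\inf_{w'}\{p_H(w')+\Lambda|w-w'|_1\}.
\]
Thus $g_H$ is the McShane envelope of $p_H$, the witness also used
in~\cite{LMV26}. It is $\Lambda$-Lipschitz for $|\cdot|_1$, and
$-m\le g_H\le p_H\le m$.

Let $H(z,\tau)$ be the table obtained by comparing each group sum with its own
threshold in place of $0$. The thresholds $\tau$ are independent and uniform
in $(-1,1)$. Our two functions are
\[
  p(z)=p_{H(z)}(w),\qquad g(z)=\E_\tau\,g_{H(z,\tau)}(w).
\]
On the hypercube the thresholds have no effect.

\begin{proposition}[A nearby Lipschitz function]\label{prop:witness}
The function $g$ is $\Lambda$-Lipschitz for $|\cdot|_1$, and
$\norm{g-p}_1\le t+1$. On the hypercube, $\Pr[g\ne p]\le t^{-9}$.
\end{proposition}

We first compare $p_H$ with its envelope.

\begin{lemma}[Agreement with the envelope]\label{lem:envelope}
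For every table $H$, we have $\Pr_w[g_H(w)\ne p_H(w)]\le t^{-9}$.
\end{lemma}

\begin{proof}
Fix the row variables. The $\omega_e$ are independent and symmetric. For
$\theta\in\R^n$ write $\theta(e)=\sum_{i\sim e}\theta_i$, and let
\[
  F(\theta)=\sum_e\Real\Bigl(\omega_e\bigl(\exp(\im\theta(e))-1\bigr)
     \prod_{i\sim e}\chi(x_i)\Bigr)
\]
be the change in $p_H$ when the phase of each $x_i$ is rotated by $\theta_i$.

We first bound $F$ on a lattice. Put $\Delta=(\ell/D)^{1/3}$ and
$A=6\sqrt{\Delta D\ell}$. Let $u\in\Z^n$ have $|u|_1=k\ge1$. The terms of
$F(\Delta u)$ are independent, symmetric, and bounded by
$\min\{2,\Delta|u(e)|\}$. Each row meets at most $D$ blocks, so the squares of
these bounds sum to at most $2\Delta Dk$. Hoeffding's inequality gives
\[
  \Pr[|F(\Delta u)|>Ak]\le2\exp(-9\ell k).
\]
There are at most $(2n)^k\le\exp(2\ell k)$ such vectors $u$. Except with
probability $2\sum_{k\ge1}\exp(-7\ell k)\le t^{-9}$, we therefore have
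$|F(\Delta u)|\le A|u|_1$ for all $u\in\Z^n$. Assume this event.

We pass to arbitrary $\theta$ by random rounding, as in Maurey's empirical
method. Round each $\theta_i/\Delta$ to an adjacent integer $u_i$,
independently and without bias. Then $\E|u_i|=|\theta_i|/\Delta$ and
$\Var(\Delta u_i)\le\Delta|\theta_i|$. By Taylor's theorem,
\[
  \bigl|\E\exp(\im\Delta u(e))-\exp(\im\theta(e))\bigr|
  \le\tfrac12\Var(\Delta u(e))\le\tfrac\Delta2\sum_{i\sim e}|\theta_i|.
\]
Summing over blocks,
\[
  |F(\theta)|\le\Bigl(\frac A\Delta+\frac{D\Delta}2\Bigr)|\theta|_1
  =6.5\,D^{2/3}\ell^{1/3}|\theta|_1\le\frac\Lambda3|\theta|_1.
\]

Now move from $w$ to any $w'$, changing the row variables first. By
\eqref{eq:phase}, this changes $p_H$ by at most $\Lambda$ times the distance
moved. Each block variable affects only one term, so $p_H$ is everywhere
$3$-Lipschitz in the block variables. Thus
$p_H(w')\ge p_H(w)-\Lambda|w-w'|_1$ for all $w'$, and $g_H(w)=p_H(w)$.
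\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Changing one entry of $H$ affects at most two blocks. It changes $p_H$ by at
most $4$ at every point, and hence does the same to $g_H$. Moving a pointer
variable by $\eta$ changes its bit with probability at most $|\eta|/2$ over
$\tau$. So $g$ is $2$-Lipschitz in each pointer variable and
$\Lambda$-Lipschitz in $w$, which proves the first claim.

By Lemma~\ref{lem:envelope}, replacing $g_H$ by $p_H$ in the definition of $g$
costs at most $2mt^{-9}\le1$ in $L_1$. On the hypercube this gives the second
claim, and the third is the lemma itself.

In Gaussian space, a threshold changes its bit only if the group sum lies in
$[-1,1]$, which has probability at most $L^{-1/2}$. The expected number of
blocks affected is therefore at most $10\ell nDL^{-1/2}$. Given the two tables
and the row variables, the changes in the block values are independent,
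symmetric, and bounded by $2$. Hence
\[
  \E\bigl(p_{H(z,\tau)}(w)-p_{H(z)}(w)\bigr)^2\le40\ell nDL^{-1/2}=t^2.
\]
The triangle inequality gives $\norm{g-p}_1\le t+1$.
\end{proof}

\section{A violating pair of planted inputs}

\subsection{Skeletons and frames}

We separate the discrete part of an input from the rest. A \emph{skeleton} $K$
consists of a table $H\in[m]^{n\times D}$, a sign for each row, and a
\emph{state} $(\sigma_e,q_e)\in\{\pm1\}\times(\{\pm1\}^4)^R$ for each block.
The \emph{frame} $W$ consists of the following independent samples: an orbit
for every row and block variable; a value for every unused coordinate; and,
for every position $(i,j)$ and every $e\in[m]$, a sample of the pointer
variables of $(i,j)$ conditioned on spelling $e$.

These determine an input $z(K,W)$. Its pointer variables are the samples that
spell $H$. Each row variable and quadruple variable is the member of its orbit
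whose sign is prescribed by $K$. Finally, $y_e$ is the member of its orbit for
which $\sgn v_e=\sigma_e$. This is well defined almost surely, since flipping
$y_e$ negates $v_e$.

\begin{lemma}[Realizing a skeleton]\label{lem:frame}
If $K$ is uniform and independent of $W$, then the law of $z(K,W)$ is close to
$\nu^d$. For every fixed $K$, the magnitudes $|v_e|$ are independent. They
equal $1$ on the hypercube, and in Gaussian space each is distributed as the
absolute cosine of a uniform angle.
\end{lemma}

\begin{proof}
Under $\nu^d$, the table is within total variation distance
$nDm/2^{5\ell}=o(1)$ of uniform. Given the table, the signs of the row and
block variables are uniform and independent of their orbits. Given everything
else, $\sgn y_e\mapsto\sgn v_e$ is a bijection. This proves the first claim.
For the second, the orbits of the $y_e$ in Gaussian space contribute
independent angles that are uniform modulo $\pi$.
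\end{proof}

\subsection{The two planted distributions}

Call the sign patterns $(+,-,-,-)$ and $(-,+,-,-)$ \emph{low}, and the
patterns $(+,+,+,-)$ and $(+,+,-,+)$ \emph{high}. Each low pattern lies below
each high pattern. The product of the first and third signs takes both values
on the low patterns, and both values on the high patterns.

For $\kappa\in\{-1,+1\}$ we define two distributions on states. Under
$\mathsf A_\kappa$ we have $\sigma=\kappa$, and one uniformly chosen quadruple
is \emph{marked}. It receives a uniform low pattern if $\kappa=-1$ and a
uniform high pattern if $\kappa=+1$. The other quadruples are uniform, and the
mark is not recorded in the state. Under $\mathsf B_\kappa$ we have
$\sigma=-\kappa$, and all quadruples are uniform. Set
\[
  \beta=\tfrac12(1+4/D)^{-D}\in[0.009,\,0.5].
\]

\begin{definition}[Planted skeleton]\label{def:planted}
The random skeleton $K_\kappa$ is drawn as follows.
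\begin{enumerate}
\item Choose a uniform set $S'$ of rows, of size
$\operatorname{Bin}(3t,\beta)$, and give these rows the sign $\kappa$. Label
each position in $S'\times[D]$ \emph{inner} or \emph{outer} by a fair coin.
Let $u$ be the number of outer positions.
\item Choose a uniform sequence of $t+u$ distinct blocks. The first $t$ form a
set $T'$. The other $u$ form a set $N$, and are the entries at the outer
positions. The entries at the inner positions are independent and uniform in
$T'$.
\item Draw the states of the blocks in $T'$ from $\mathsf A_\kappa$, and those
of the blocks in $N$ from $\mathsf B_\kappa$, independently. All remaining
entries, row signs, and states are independent and uniform.
\end{enumerate}
Let $\mu_\kappa$ be the law of $z(K_\kappa,W)$, with $W$ independent of
$K_\kappa$.
\end{definition}

\begin{lemma}[A violating coupling]\label{lem:coupling}
There is a coupling of $z^-\sim\mu_{-1}$ and $z^+\sim\mu_{+1}$ such that
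\[
  z^-\le z^+,\qquad \E|z^+-z^-|_1\le14t,\qquad
  \Pr\bigl[p(z^-)-p(z^+)\ge tD/100\bigr]=1-o(1).
\]
\end{lemma}

\begin{proof}
Draw $z^-=z(K_{-1},W)$, remembering $S'$, $T'$, $N$, and the marks. To obtain
$z^+$, first flip $x_i$ for every $i\in S'$. Then, for each $e\in T'$, flip
two variables of the marked quadruple so that its pattern becomes high. The
two high patterns give opposite values of $v_e$, and we use the one for which
$v_e>0$. Every flip takes a negative coordinate to a positive one, so
$z^-\le z^+$.

We check the law of $z^+$. The table and the frame are unchanged, and the rows
of $S'$ now have sign $+1$. Each block of $N$ meets exactly one row of $S'$,
so its value changes from positive to negative. The blocks of $T'$ are now
positive, and all other blocks are unchanged.

It remains to check the high patterns. Condition on $W$ and on all choices in
Definition~\ref{def:planted} except the patterns of the marked quadruples. Let
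$e\in T'$. Exchanging its two low patterns flips $y_e$ in $z^-$, because
$\sigma_e=-1$ is prescribed. This in turn exchanges the high pattern that we
select. Thus the high patterns are conditionally independent and uniform. The
skeleton of $z^+$ is therefore distributed as $K_{+1}$ and is independent of
$W$, so $z^+\sim\mu_{+1}$.

The flipped variables lie among the row variables of $S'$ and the marked
quadruples. These are at most $7t$ variables, chosen independently of $W$.
Hence $\E|z^+-z^-|_1\le14t$.

Flips preserve every $|v_e|$, so
\[
  p(z^-)-p(z^+)=2\sum_{e\in N}|v_e|-2\sum_{e\in T'}|v_e|.
\]
With probability $1-o(1)$ we have
$u\ge(1-o(1))\tfrac32\beta tD\ge0.013\,tD$. By Lemma~\ref{lem:frame}, the
$|v_e|$ are independent given the skeleton, lie in $[0,1]$, and have mean at
least $2/\pi$. So with probability $1-o(1)$ the difference is at least
$u-2t\ge tD/100$.
\end{proof}

\section{From a shrinking set to the planted inputs}

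We now generate either planted skeleton from a table $G\sim\calP$, without
knowing $S$ or $T$. We first write the uniform distribution $\mathsf U$ on
states as a mixture.

Let $X$ be the number of low quadruples in a state if $\kappa=-1$, and the
number of high quadruples if $\kappa=+1$. With respect to $\mathsf U$, the
distributions $\mathsf A_\kappa$ and $\mathsf B_\kappa$ have densities
\[
  2\cdot\one[\sigma=\kappa]\cdot\frac{8X}R
  \qquad\text{and}\qquad 2\cdot\one[\sigma=-\kappa].
\]
Under $\mathsf A_\kappa$ we have $X=1+\operatorname{Bin}(R-1,1/8)$. By
Hoeffding's inequality, $8X/R\le1+1/D$ except with probability
$\exp(-\Omega(D))=t^{-\omega(1)}$. Let $\mathsf A'_\kappa$ be
$\mathsf A_\kappa$ conditioned on this event. Its density is at most
$2(1+2/D)$, and its support is disjoint from that of $\mathsf B_\kappa$. Hence
there is a distribution $\mathsf C_\kappa$ with
\begin{equation}\label{eq:mixture}
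  \mathsf U=\alpha\mathsf A'_\kappa+\alpha\mathsf B_\kappa
     +(1-2\alpha)\mathsf C_\kappa,
  \qquad \alpha=\frac1{2(1+2/D)}.
\end{equation}

\begin{algorithm}[H]
\caption{\textsc{Embed}$(G,\kappa)$}
\begin{algorithmic}[1]
\Require A table $G\in[M]^{n\times D}$ and a sign $\kappa$.
\Ensure A skeleton.
\State Independently give each block type A, B, or C, with probabilities
$\alpha,\alpha,1-2\alpha$. Draw its state from $\mathsf A'_\kappa$,
$\mathsf B_\kappa$, or $\mathsf C_\kappa$ accordingly.
\State Draw a uniform table $H\in[m]^{n\times D}$ and uniform row signs.
\State If type A or type B has fewer than $M$ blocks, return the current
skeleton.
\State Choose a uniform injection $\iota$ from $[M]$ to the blocks of type A,
with image $V$. Choose a uniform set $V'$ of $M$ blocks of type B.
\State Call a row \emph{eligible} if its sign is $\kappa$ and all its entries
lie in $V\cup V'$. In every eligible row $i$, replace each entry $H_{ij}\in V$
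by $\iota(G_{ij})$.
\State \Return the resulting skeleton.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Law of the embedding]\label{lem:embed}
If $G\sim\calQ$, then \textsc{Embed}$(G,\kappa)$ is a uniform skeleton. If
$G\sim\calP$, its law is close to that of $K_\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:mixture}, the states are independent and uniform. If a row of $G$
is uniform, then Step~5 replaces uniform elements of $V$ by fresh uniform
elements of $V$. The corresponding output row, together with its sign, is thus
uniform conditionally on the types, the states, $\iota$, and $V'$. This proves
the first claim.

Let $G\sim\calP$. Since $\alpha m\ge M(1+1/D)$ and $M/D\gg\sqrt m$, Step~3
stops the algorithm with probability $o(1)$. We reach
Definition~\ref{def:planted} through four changes, each of which costs $o(1)$
in total variation.

\emph{The other rows.}
Condition on the types, the states, $\iota$, $V'$, and $T$. Rows are eligible
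independently with probability $\frac12(2M/m)^D=\beta$. Let $S'$ be the set of
eligible rows of $S$. Call a position in such a row inner if its entry lies in
$V$, and outer otherwise. Then $S'$ and these labels have the law in
Definition~\ref{def:planted}. The inner entries are independent and uniform in
$T'=\iota(T)$, and the outer entries are independent and uniform in $V'$.

Given $S'$, the rows outside $S'$ are uniform, except that a uniform set of
$3t-|S'|$ of them is conditioned to be ineligible. This conditioning has
density at most $2$, and $t^2/n=o(1)$. By Fact~\ref{fact:sparse}, we may make
all rows outside $S'$ uniform and independent of everything else. The skeleton
now depends on $\iota$ and $V'$ only through $T'$ and the outer entries.

\emph{Distinct outer entries.}
Condition from now on only on $S'$ and the labels. The $u\le3tD$ outer entries
collide with probability at most $u^2/M\le9/D^2$, so we may draw them without
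replacement. Given the types, $T'$ is then a uniform $t$-set of blocks of type
A. Independently, the outer entries are a uniform sequence of distinct blocks
of type B.

\emph{Choosing the blocks before the types.}
Consider the experiment that first chooses $t+u$ distinct blocks uniformly,
gives the first $t$ type A and the rest type B, and gives the unchosen blocks
independent types as in Step~1. Given the vector of types, all choices
consistent with it are equally likely. So the chosen blocks have the
conditional law found in the previous paragraph. It therefore suffices to
compare the laws of the vector of types. They are close by
Fact~\ref{fact:sparse}, because $1/\alpha\le4$ and $(t+u)^2/m=O(D^{-2})$. In
the new experiment the unchosen blocks have independent uniform states, by
\eqref{eq:mixture}.

\emph{Removing the truncation.}
Finally, replace $\mathsf A'_\kappa$ by $\mathsf A_\kappa$ on the $t$ blocks
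of $T'$. This costs $t\cdot t^{-\omega(1)}$, and the result is $K_\kappa$.
\end{proof}

\section{Main lower bounds}

Set $\lambda=D/\ell^{1/4}$. All three lower bounds follow from one
unconditional reduction.

\begin{proposition}[From a proper hypothesis to a distinguisher]
\label{prop:reduction}
Suppose that $h:\Omega^d\to\R$ has descent at most $\lambda$, that
$\norm{h-p}_1\le\lambda t$, and that a circuit of size $s$ evaluates $h$ to
within $1$. Then a circuit of size $s\cdot\poly(t)$ distinguishes $\calP$ from
$\calQ$ with advantage at least $1/2-o(1)$. The $o(1)$ term does not depend on
$h$.
\end{proposition}

\begin{proof}
Given $G$, choose a uniform sign $\kappa$ and a frame $W$, and form
$z=z(\textsc{Embed}(G,\kappa),W)$. Estimate $|h(z)-p(z)|$ to within $2$, and
answer ``planted'' if the estimate is at least $tD/400$.

If $G\sim\calQ$, then the law of $z$ is close to $\nu^d$, by
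Lemmas~\ref{lem:frame} and~\ref{lem:embed}. By Markov's inequality, the test
answers ``planted'' with probability $O(\lambda/D)+o(1)=o(1)$.

If $G\sim\calP$, then the law of $z$ is close to
$\frac12(\mu_{-1}+\mu_{+1})$. Use the coupling of Lemma~\ref{lem:coupling}.
Since $z^-\le z^+$, Markov's inequality gives
\[
  h(z^-)-h(z^+)\le\lambda|z^+-z^-|_1\le tD/400
\]
with probability $1-o(1)$. Since $p$ drops by at least $tD/100$ with
probability $1-o(1)$, we get
\[
  |h(z^-)-p(z^-)|+|h(z^+)-p(z^+)|\ge3tD/400
\]
with probability $1-o(1)$. On this event one of the two terms exceeds
$tD/400+2$. The test therefore answers ``planted'' with probability at least
$1/2-o(1)$.

It remains to implement the test. All its random choices are independent of
$G$. Once they are fixed, \textsc{Embed} consists of table lookups. Store each
number in $W$ to the precision read by the circuit for $h$, and store its
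phase to within $d^{-5}$. With probability $1-o(1)$, all numbers in $W$ lie in
$[-d,d]$, and $|v_e|\ge d^{-2}$ for every $e$ by Lemma~\ref{lem:frame}. In
that case the stored phases determine the correct choice of each $y_e$, and
give $p(z)$ to within $1$. One call to the circuit for $h$ completes the
estimate. By averaging, some fixing of the random choices preserves the
advantage.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lipschitz} and~\ref{thm:monotone}]
Let $a=3c+2$, with $c=0$ for Theorem~\ref{thm:monotone}. Take $b$ from
Assumption~\ref{ass:due} for $a$ and $\delta$. Given a large $d$, let $t$ be
maximal with $d_0(t)\le d$. Then $d\le t^2\polylog(t)$, so we can choose $C$
with $(\log d)^{-C}\le t/\sqrt d$. Also $\log d\le3\ell$, and
\[
  \lambda/\Lambda=\Theta\bigl(\ell^{(a-1)/3-1/4}\bigr)
  =\Theta\bigl(\ell^{c+1/12}\bigr).
\]
Define
\[
  f=\frac g{\Lambda\sqrt d},\qquad
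  f^+(z)=\frac12\Bigl(f(z)+\frac1{\sqrt d}\sum_iz_i\Bigr).
\]
By Proposition~\ref{prop:witness}, both functions lie in $\calL$, and $f^+$ is
monotone.

Given $h$ as in Theorem~\ref{thm:lipschitz}, put
$\widetilde h=\Lambda\sqrt d\,h$. Its descent is at most
$\Lambda(\log d)^c\le\lambda$. Given $h$ as in Theorem~\ref{thm:monotone}, put
$\widetilde h(z)=\Lambda(2\sqrt d\,h(z)-\sum_iz_i)$. Its descent is at most
$\Lambda\le\lambda$. In both cases,
\[
  \norm{\widetilde h-p}_1\le\norm{\widetilde h-g}_1+\norm{g-p}_1
  \le2\Lambda t+t+1\le\lambda t.
\]
If $h$ has size $s$, then a circuit of size $s\cdot\poly(d)$ evaluates
$\widetilde h$ to within $1$. Proposition~\ref{prop:reduction} and
Assumption~\ref{ass:due} give $s\cdot\poly(d)\ge\exp(t^{1-\delta})$. Since
$t^{1-\delta}=d^{1/2-\delta/2-o(1)}$, we conclude that
$s\ge\exp(d^{1/2-\delta})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boolean}]
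Apply Theorem~\ref{thm:monotone} on the hypercube with $\delta/2$. Let $f^+$
be the function constructed above and $\eps$ the accuracy. Since $\E p=0$, we
have $|\E f^+|\le1$, and hence $\norm{f^+}_2^2\le2$. Put $B=2/\eps$ and
$J=\lceil16/\eps^2\rceil$. For $j\in[J]$, let $f_j=\one[f^+\ge-B+j\eps/4]$,
which is monotone. The inequality $(|y|-B)_+\le y^2/(4B)$ gives
\[
  \Bigl\lVert f^++B-\frac\eps4\sum_jf_j\Bigr\rVert_1
  \le\frac\eps4+\E(|f^+|-B)_+\le\frac\eps2.
\]
Suppose every $f_j$ were $(2/J)$-close to a monotone Boolean function $h_j$ of
size below $\exp(d^{1/2-\delta})$. Then $-B+\frac\eps4\sum_jh_j$ would be
monotone, within $\eps$ of $f^+$, and of size below
$\exp(d^{1/2-\delta/2})$. This is a contradiction, so some $f_j$ has no such
approximation.

Replace $g$ by $p$ in the definition of this $f_j$. The resulting function
depends only on the integers $p(z)$ and $\sum_iz_i$, so it has polynomial
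size. It differs from $f_j$ with probability at most $t^{-9}\le d^{-4}$. The
corollary follows on choosing $C$ with $(\log d)^{-C}\le1/J$.
\end{proof}

\appendix

\section{A low-degree lower bound for planted shrinking sets}
\label{app:low-degree}

A function of $G$ has \emph{degree at most $k$} if it is a sum of functions
that each depend on at most $k$ entries. Degree $k$ is commonly used as a
proxy for running time $\exp(\widetilde\Theta(k))$. The proxy can
fail~\cite{BHJK25}, so the following theorem is only evidence for
Assumption~\ref{ass:due}.

\begin{theorem}[Low-degree indistinguishability]\label{thm:low-degree}
Let $\delta\in(0,1)$ and $b\ge3+6/\delta$. There is an event $\calE$ of
probability $1-o(1)$ in the planted experiment such that every real function
$F$ of degree at most $k=t^{1-\delta}$ satisfies
\[
  \bigl|\E_{\calP}[F\mid\calE]-\E_{\calQ}F\bigr|
  \le O(D^{-1/2})\sqrt{\Var_{\calQ}F}.
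\]
\end{theorem}

\begin{proof}
Let $Q=M/t=D^4t$, and identify $[M]$ with $[t]\times\Z_Q$. We may take $T$ to
be the graph of a uniform function $[t]\to\Z_Q$. Indeed, a uniform permutation
of $[M]$ turns this model into $\calP$. Our event will be invariant under such
permutations. Averaging $F$ over them preserves its null mean, and increases
neither its degree nor its null variance.

Write $G_{ij}=(U_{ij},Y_{ij})$. In both experiments $U$ is uniform, and in the
planted experiment it is independent of $S$ and $T$. For a nonempty set $A$ of
positions, let $j(A)$ be the number of rows that it meets. Let $r(A)$ be $|A|$
minus the number of values that $U$ takes on $A$. Call $A$ \emph{closed} if
each of these values occurs at least twice on $A$. A closed set has
$j(A)\le|A|\le2r(A)$.

\emph{Counting closed sets.}
In a closed set $A$, join the positions of each value by a path. This gives a
forest with $r(A)$ edges whose endpoints are exactly the positions of $A$. For
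a fixed forest with $r$ edges, the probability that $U$ agrees across every
edge is $t^{-r}$. So the expected number of closed sets with $r(A)=r$ that
meet exactly a given set of $j\le2r$ rows is at most
\begin{equation}\label{eq:count}
  \binom{(jD)^2}{r}t^{-r}\le\Bigl(\frac{3(jD)^2}{rt}\Bigr)^r
  \le\Bigl(\frac{6jD^2}t\Bigr)^r.
\end{equation}

\emph{The event.}
Define $\gamma$ by $t^\gamma=D^{6/\delta}$. Let $\calE$ be the event that
every closed $A\subseteq S\times[D]$ with $|A|\le k$ has
$r(A)\le(1+\gamma)j(A)$. It is determined by $S$ and $U$. It depends only on
which planted entries are equal, so it is invariant under permutations of
$[M]$. For $j\le k$ we have $6jD^2/t\le t^{-\delta/2}$, and
$t^{-\gamma\delta/2}=D^{-3}$. By \eqref{eq:count},
\[
  \Pr[\calE^c]\le\sum_{1\le j\le k}\Bigl(\frac{9t}j\Bigr)^j
    \cdot2\Bigl(\frac{6jD^2}t\Bigr)^jD^{-3j}
  \le2\sum_{j\ge1}(54/D)^j=O(1/D).
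\]

\emph{Fourier coefficients.}
For $\phi\in\Z_Q^{n\times D}$, let
\[
  \psi_\phi(Y)=\exp\Bigl(\frac{2\pi\im}Q\sum_{i,j}\phi_{ij}Y_{ij}\Bigr),
  \qquad c_\phi(U)=\E_{\calP}[\psi_\phi(Y)\one_{\calE}\mid U].
\]
Let $A$ be the support of $\phi$, with $1\le|A|\le k$. Given $S$ and $U$, the
planted mean of $\psi_\phi$ is $1$ if $A\subseteq S\times[D]$ and $\phi$ sums
to zero on each level set of $U$. Otherwise it is $0$. Hence $c_\phi\ne0$
forces $A$ to be closed with $r(A)\le(1+\gamma)j(A)$. For each such $A$, at
most $Q^{r(A)}$ vectors $\phi$ qualify, and each has
$0\le c_\phi\le(3t/n)^{j(A)}$. Using \eqref{eq:count} and $6kD^6\le t$,
\begin{align*}
  \E_U\sum_{1\le|\operatorname{supp}\phi|\le k}c_\phi^2
  &\le\sum_{1\le j\le k}\binom nj\Bigl(\frac{3t}n\Bigr)^{2j}
     \sum_{r\le(1+\gamma)j}(6jD^6)^r\\
  &\le\sum_{1\le j\le k}\Bigl(\frac{27}{jD^{b+4}}\Bigr)^j
     \cdot2(6jD^6)^j\,t^{\gamma j}\\
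  &\le2\sum_{j\ge1}\bigl(162\,D^{2+6/\delta-b}\bigr)^j=O(1/D).
\end{align*}

\emph{Conclusion.}
Normalize $F$ to have null mean $0$ and null variance $1$. Write
$F=\sum_\phi F_\phi(U)\psi_\phi(Y)$, where only supports of size at most $k$
occur. Then $\E_UF_0=0$ and $\E_U\sum_\phi|F_\phi|^2=1$. Consequently,
\[
  \E_{\calP}[F\one_{\calE}]
  =-\E_U\bigl[F_0\Pr[\calE^c\mid U]\bigr]+\E_U\sum_{\phi\ne0}F_\phi c_\phi.
\]
By Cauchy--Schwarz, both terms are $O(D^{-1/2})$. Dividing by $\Pr[\calE]$
completes the proof.
\end{proof}

\section{Why the exponent cannot be improved on the hypercube}

Local filters with cost exponential in $\widetilde O(\sqrt d)$ already appear
in~\cite{LLRV25}. For completeness we give a direct learner with Lipschitz
constant exactly $1$. It follows the smoothing, clipping, and envelope steps
of~\cite{LMV26}, and computes the envelope by exhaustive search.

\begin{proposition}[Proper learning on the hypercube]\label{prop:upper}
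Let $d\ge2$ and $0<\eps\le1$. Given uniform examples labeled by $f\in\calL$,
one can output $h\in\calL$ with $\norm{h-f}_1\le3\eps$, with probability at
least $0.9$. Training and evaluation take time
$\exp(O(\eps^{-3}\sqrt d\log^2d))$.
\end{proposition}

\begin{proof}
After subtracting one label we may assume $|f|\le2\sqrt d$. Each discrete
derivative of $f$ is at most $d^{-1/2}$ in absolute value, so
$\sum_A|A|\widehat f(A)^2\le1$. Let $F$ be the image of $f$ under the noise
operator with correlation $\exp(-\eps^2)$. It is an average of translates of
$f$, so $F\in\calL$. The Fourier expansion gives $\norm{F-f}_2\le\eps$ and
$\norm{F-F^{\le k}}_2\le\exp(-\eps^2k)$.

Set $r=\lceil\sqrt d/\eps\rceil$, $Z=(d+1)^r$, and
$k=\lceil\eps^{-2}\ln(2Z/\eps)\rceil$. Estimating the Fourier coefficients of
degree at most $k$ yields, within the stated time and with probability $0.9$,
a polynomial $P$ with $\norm{P-F}_2\le\eps/Z$. Clip $P$ and $F$ to the
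interval of radius $1/\eps$ around $\E P$, obtaining $\bar P$ and $\bar F$.
Output
\[
  h(x)=\min_y\{\bar P(y)+\rho(x,y)\}\in\calL.
\]
The minimum is attained within Hamming distance $r$ of $x$, so at most $Z$
points need to be examined.

The same formula applied to $\bar F$ returns $\bar F$. Thus
$|h(x)-\bar F(x)|$ is at most the sum of $|P-F|$ over this Hamming ball, and
$\norm{h-\bar F}_1\le Z\norm{P-F}_1\le\eps$. Finally,
$\norm{\bar F-F}_1\le\frac\eps4\norm{F-\E P}_2^2\le\eps$. Adding the three
errors proves the claim.
\end{proof}

\end{document}
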